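\documentclass[a4paper,11pt,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\newtheorem{setting}[definition]{Setting}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Global convergence of natural policy gradient methods for neural policies that learn features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study natural policy gradient (NPG) methods for softmax policies whose logits are computed by a neural network in mean-field scaling. Such parametrizations are not regular, and the NPG flow can break down in finite time. We show that, with high probability, this does not happen for wide networks of $C^2$ semialgebraic units that are homogeneous of degree larger than two, such as cubic ReLU neurons. For every finite Markov decision process with positive state frequencies and almost every reward, the flow exists for all times and follows the tabular trajectory exactly. In particular, the flows of Kakade and of Morimura et al.\ converge linearly to an optimal policy at a fixed finite width, without regularization, projection or warm start. Kakade's iteration with a small constant step size does so as well. The dynamics are not lazy: the tangent kernel grows without bound, and the rescaled weights approach stationary points of a minimum norm problem for the optimal action values. The proof combines the Hessian geometry of state-action space with a description of the critical values of networks of all widths and a blow-up estimate for small units.
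\end{abstract}

\section{Introduction}

Natural policy gradient (NPG) methods maximize the reward $R(\theta)$ of a parametrized policy in a Markov decision process (MDP) by the iteration
\begin{equation}\label{eq:iteration}
\theta_{k+1}=\theta_k+\Delta t\,G(\theta_k)^+\nabla R(\theta_k),
\end{equation}
where $G(\theta)$ is the Gram matrix of a Riemannian metric on the policies. M\"uller and Mont\'ufar~\cite{MM} showed that the metrics of Kakade~\cite{Kakade} and Morimura et al.~\cite{Morimura} are Hessian metrics on the polytope of state-action frequencies, and deduced global convergence rates for the corresponding flows. Their theory requires a \emph{regular} parametrization, meaning that the Jacobian is surjective at every parameter. They leave general policy classes as an open problem.

Neural policies are the most important such class, and they are not regular at any width. As long as the Jacobian is surjective, a neural policy moves exactly like a tabular one. The question is whether the network can keep up with this motion, since the rank may drop or the weights may diverge in finite time. The usual way to exclude this is to keep the weights close to their initial values~\cite{lazy}. That approach is not available in mean-field scaling. For unregularized rewards the logits have to diverge, so at fixed width it is not available in any scaling.

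We prove global convergence without keeping the weights close to their initial values. The logits at which a network of \emph{any} width can degenerate lie in one semialgebraic set of positive codimension. NPG trajectories are straight lines in the dual coordinates of the Hessian geometry, so a generic trajectory crosses this set transversally and eventually stays away from it. If the flow were stuck at a crossing, all units would be driven by the normal vector of the set for most of the time. We show that this forces some units with small initial weights to grow so fast that they exceed the energy available to the flow.

\paragraph{Contributions}
We consider finite state and action spaces, exact gradients, and averages of $m$ randomly initialized homogeneous units as in Setting~\ref{set:net}.
\begin{itemize}
\item For almost every reward and with probability tending to one as $m\to\infty$, the NPG flow exists for all times and converges to the global optimum at the tabular rate (Theorem~\ref{thm:main}). This covers Kakade's, Morimura's and all $\sigma$-NPGs with $\sigma\ge1$, with or without regularization. The width does not depend on the desired accuracy.
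\item The same argument shows that the Gauss--Newton flow for least squares converges globally for these networks from a random start, for almost all labels (Corollary~\ref{cor:GN}).
\item For Kakade's NPG we characterize the limits of the rescaled weights (Theorem~\ref{thm:bias}), and we prove global linear convergence of the iteration~\eqref{eq:iteration} with the exact exponent (Theorem~\ref{thm:discrete}).
\end{itemize}

\paragraph{Related work}
For tabular policies, linear convergence rates of NPG methods are given in~\cite{Khod,MM,MCM,MC}. The guarantees for general policy classes in~\cite{Agarwal} contain an approximation error along the trajectory, which is assumed to be small. Neural NPG methods were analyzed in~\cite{Wang,CHS}. There the weights are confined to a neighborhood of the initialization, and the width has to grow with the desired accuracy.

In mean-field scaling, Chizat and Bach~\cite{CB} showed that the gradient flow of an infinitely wide network can only converge to a global minimizer; see~\cite{PPP} for recent extensions. Agazzi and Lu~\cite{AL} proved a corresponding statement for the entropy-regularized vanilla policy gradient. Both~\cite{CB} and~\cite{AL} assume that the flow converges. Convergence is proved in~\cite{KLSS} under additional regularization of the distribution of the weights.

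Natural gradient and Newton-type methods for supervised learning have mostly been studied in the lazy regime~\cite{ZMG,Cayci,RSS}. The closest work to ours is that of Arbel, Menegaux and Wolinski~\cite{Arbel}. They show that the Gauss--Newton flow in mean-field scaling converges unless it blows up, and they exclude blow-up when the initial network is already almost optimal.

We use several known ideas. Hessian gradient flows of linear programs are straight lines in dual coordinates~\cite{ABB}. Lifting curves away from generalized critical values goes back to Rabier~\cite{Rabier}, and Lemma~\ref{lem:normal} is a variant of the Sard theorem of Kurdyka, Orro and Simon~\cite{KOS} that is uniform in the width and records the critical covectors. Escape from degenerate configurations through growing units is the mechanism of~\cite{CB}. Similarity variables and shooting are standard in the study of blow-up~\cite{GK,MZ}. The main new step is to lift curves \emph{through} the critical values, where the force on the units is controlled only in the mean.

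\paragraph{Notation}
We write $|\cdot|$ for Euclidean norms, $\mathbb S(E)$ for the unit sphere of a Euclidean space $E$, and $A^+$ for the Moore--Penrose inverse. Positive constants $c,C$ may change from line to line. \emph{Definable} means definable in the real exponential field, which is o-minimal~\cite{Wilkie}. We use the following facts, which hold both for semialgebraic and for definable sets and maps~\cite{vdD}: families of nonempty sets admit selections in the same class, sets and maps are piecewise $C^1$, maps do not increase dimension, and $\dim(\overline A\setminus A)<\dim A$ for $A\neq\emptyset$. A set of negative dimension is empty.

\section{Markov decision processes and natural policy gradients}

Consider an MDP with finite state space $\cS$, finite action space $\cA$ with $|\cA|\ge2$, transition kernel $\alpha$, reward $r\in\RR^{\cS\times\cA}$, initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. A policy $\pi$ has the state-action frequency
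\[
\eta^\pi(s,a)=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb P^{\pi,\mu}(s_k=s,a_k=a)
\]
and the reward $R(\pi)=\langle r,\eta^\pi\rangle$, whose maximum we denote by $R^*$. As in~\cite{MM}, we assume throughout that the state marginal $\rho^\pi$ of $\eta^\pi$ is positive for every $\pi$. This holds if $\mu>0$. The frequencies form a polytope $\mathcal N=\RR_{\ge0}^{\cS\times\cA}\cap\mathcal L$, where $\mathcal L$ is an affine space of dimension $n=|\cS|(|\cA|-1)$. The map $\pi\mapsto\eta^\pi$ is a rational bijection onto $\mathcal N$, with inverse given by conditioning~\cite[Propositions 1 and 3]{MM}. Let $\Pi$ be the orthogonal projection onto the tangent space $T\mathcal L$.

We describe positive policies by their centered logits
\[
y\in E\coloneqq\Big\{y\in\RR^{\cS\times\cA}:\sum_a y(s,a)=0\text{ for all }s\Big\},\qquad \pi_y(a|s)\propto e^{y(s,a)}.
\]
The map $y\mapsto\eta_y\coloneqq\eta^{\pi_y}$ is a definable diffeomorphism from $E$ to $\operatorname{int}(\mathcal N)$.

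\paragraph{Hessian geometries}
Let $\phi$ be one of the functions
\[
\phi_C(\eta)=\sum_{s,a}\eta(s,a)\log\frac{\eta(s,a)}{\sum_{a'}\eta(s,a')},\qquad
\phi_\sigma(\eta)=\sum_{s,a}\psi_\sigma(\eta(s,a)),
\]
where $\psi_\sigma''(x)=x^{-\sigma}$ and $\sigma\ge1$. The Hessian of $\phi$ is a Riemannian metric on $\operatorname{int}(\mathcal N)$. It is Kakade's metric for $\phi_C$ and Morimura's for $\phi_1$~\cite[Section 4]{MM}. For $\lambda\ge0$ we consider the regularized reward $R_\lambda=\langle r,\eta\rangle-\lambda\phi(\eta)$. We write $X\colon E\to E$ for its Riemannian gradient in logit coordinates and call $\dot y=X(y)$ the \emph{tabular flow}.

For $\phi=\phi_C$ and $\lambda=0$, the vector $X(y)$ is the orthogonal projection onto $E$ of the action values $Q^{\pi_y}$~\cite{Kakade,Agarwal}. Here $Q^\pi=(I-\gamma P_\pi)^{-1}r$, and $P_\pi$ is the transition matrix on state-action pairs.

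\begin{lemma}[Trajectories are straight in dual coordinates, cf.~\cite{ABB}]\label{lem:lines}
The map $\zeta\colon E\to T\mathcal L$, $\zeta(y)=\Pi\nabla\phi(\eta_y)$, is a smooth definable diffeomorphism. In these coordinates the tabular flow reads $\dot\zeta=\Pi r-\lambda\zeta$, so that
\begin{equation}\label{eq:line}
\zeta(t)=\zeta(0)+\frac{1-e^{-\lambda t}}{\lambda}\big(\Pi r-\lambda\zeta(0)\big),
\end{equation}
where the fraction is read as $t$ if $\lambda=0$.
\end{lemma}
\begin{proof}
Since $\nabla^2\phi$ is positive definite on $T\mathcal L$, the map is an injective local diffeomorphism, and it is definable by its formula. For $\zeta\in T\mathcal L$, the function $\phi-\langle\zeta,\cdot\rangle$ extends continuously to $\mathcal N$ with values in $(-\infty,\infty]$ and attains its minimum. At a boundary point, the partial derivatives of $\phi$ in the vanishing coordinates tend to $-\infty$, while the others stay bounded. Hence the minimizer is interior, which proves surjectivity. Finally, the gradient flow equation is $\Pi\nabla^2\phi(\eta)\dot\eta=\Pi r-\lambda\Pi\nabla\phi(\eta)$.
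\end{proof}

\section{Neural policies}

\begin{setting}\label{set:net}
A \emph{unit} is a semialgebraic $C^2$ map $\Phi\colon\RR^p\to E$ with the following properties.
\begin{enumerate}
\item \emph{Homogeneity:} There is $L>2$ with $\Phi(cw)=c^L\Phi(w)$ for all $c\ge0$.
\item \emph{Expressivity:} For every $\xi\in E\setminus\{0\}$, the function $g_\xi\coloneqq\langle\xi,\Phi\rangle$ takes a positive value.
\end{enumerate}
The network of width $m$ has parameters $\theta=(w_1,\dots,w_m)$, logits
\[
F(\theta)=\frac1m\sum_{j=1}^m\Phi(w_j)
\]
and policy $\pi_{F(\theta)}$. The initial weights are drawn independently from a distribution $\kappa$ that has a finite moment of order $L$ and dominates a positive multiple of Lebesgue measure on a neighborhood of the origin.
\end{setting}

Gaussian distributions and uniform distributions on centered cubes are admissible at every scale.

\begin{example}[Rectified power networks]
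Encode the states by distinct vectors $x_s\in\RR^d\times\{1\}$ and let $k>2$ be rational. For $w=(b,u)\in\RR^\cA\times\RR^{d+1}$, let $\Phi(w)$ be the projection onto $E$ of
\[
(s,a)\mapsto b_a\max(0,\langle u,x_s\rangle)^k.
\]
Then $F$ is a two-layer network in which both layers are trained, and $L=k+1$. To check expressivity, consider the states with $\xi(s,\cdot)\neq0$. Choose one of them, $s_0$, whose code is a vertex of the convex hull of their codes. Take $b=\xi(s_0,\cdot)$ and $u$ such that $\langle u,x_s\rangle$ is positive at $s_0$ and negative at the others. Then $g_\xi(b,u)>0$.

A unit may also be a whole network with $D$ layers, the same activation and no further biases, in which case $L=1+k+\dots+k^{D-1}$. Expressivity follows by using a single path through it.
\end{example}

\begin{definition}[Typical initializations]
A statement holds \emph{for typical initializations} if there are $\eps>0$ and finitely many locally bounded $\kappa$-integrable functions $f_i$ such that it holds for all $m$ and all $\theta_0=(w_1,\dots,w_m)$ with
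\[
\Big|\frac1m\sum_jf_i(w_j)-\int f_i\,d\kappa\Big|\le\eps\quad\text{for all }i.
\]
\end{definition}

Finitely many such statements can be combined. By the law of large numbers, they hold with probability tending to one as $m\to\infty$. If $\kappa$ has bounded support, Hoeffding's inequality bounds the failure probability by $Ce^{-cm}$.

\paragraph{Natural gradient flows as lifts}
We use the norm $\|\theta\|^2=\frac1m\sum_j|w_j|^2$. The Jacobian $J=DF(\theta)$ has the adjoint $J^*\xi=(\nabla g_\xi(w_j))_j$, and Euler's identity gives $J\theta=LF(\theta)$. The \emph{tangent kernel} $K=JJ^*$ satisfies
\[
\langle\xi,K(\theta)\xi\rangle=\frac1m\sum_j|\nabla g_\xi(w_j)|^2 .
\]
We call $\theta$ \emph{regular} if $K(\theta)$ is invertible. The NPG flow is
\begin{equation}\label{eq:flow}
\dot\theta=G(\theta)^+\nabla R_\lambda(\theta),\qquad\theta(0)=\theta_0.
\end{equation}
Here $G=J^\top HJ$ and $\nabla R_\lambda=J^\top HX$, where $H$ is the metric tensor in logit coordinates. At a regular parameter, the equations $Gv=\nabla R_\lambda$ and $Jv=X$ are equivalent. Their solution of minimal norm is
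\[
G(\theta)^+\nabla R_\lambda(\theta)=J^+X(F(\theta)),\qquad J^+=J^*K^{-1}.
\]
In particular, the vector field is $C^1$ on the open set of regular parameters.

Let $\theta_0$ be regular and let $y$ be a $C^1$ curve in $E$ with $y(0)=F(\theta_0)$. The \emph{lift} of $y$ is the maximal solution, within the regular parameters, of
\begin{equation}\label{eq:lift}
\dot w_j=\nabla g_{\xi(t)}(w_j),\qquad \xi(t)=K(\theta(t))^{-1}\dot y(t).
\end{equation}
It satisfies $F(\theta(t))=y(t)$. If the lift of the tabular trajectory exists for all times, then it is the unique solution of~\eqref{eq:flow}. This can fail at every width.

\begin{example}[Breakdown]\label{ex:fail}
Take one state, two actions with $r(a_1)>r(a_2)$, $\lambda=0$ and $\Phi(b,u)=b\max(0,u)^3\cdot(1,-1)$. The velocity in~\eqref{eq:flow} lies in the range of $J^*$, so every $3b_j^2-u_j^2$ is conserved. Suppose that initially $b_j<-u_j<0$ for all $j$. Then $\theta_0$ is regular, but no $b_j$ can change sign. The probability of $a_1$ therefore never exceeds $1/2$, and the lift of the tabular trajectory ends in finite time. For the uniform distribution on $[-1,1]^2$ this event has probability $8^{-m}$.
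\end{example}

\section{Convergence of neural natural policy gradient flows}

\begin{theorem}[Global convergence of neural NPG flows]\label{thm:main}
Consider Setting~\ref{set:net} and fix $\alpha$, $\mu$, $\gamma$, $\phi$ and $\lambda\ge0$. For Lebesgue almost every reward $r$, the following holds for typical initializations. The flow~\eqref{eq:flow} has a unique solution on $[0,\infty)$, every $\theta(t)$ is regular, and $F(\theta(t))$ solves the tabular flow. Moreover:
\begin{enumerate}
\item If $\lambda=0$, then $R(\theta(t))\to R^*$. The optimality gap is $O(e^{-ct})$ for Kakade's and Morimura's NPG, and $O(t^{-1/(\sigma-1)})$ for $\sigma\in(1,2)$.
\item If $\lambda>0$, then $\|\theta(t)-\theta_\infty\|=O(e^{-\lambda t})$ for a regular global maximizer $\theta_\infty$ of $R_\lambda$.
\end{enumerate}
\end{theorem}

For bounded initial weights the failure probability is thus exponentially small in $m$. By Example~\ref{ex:fail}, it cannot decay faster in general.

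\begin{remark}[Exceptional rewards]
Since $\mathcal N$ is a polytope, every optimal policy for a reward sufficiently close to $r$ is optimal for $r$. For $\lambda=0$, a small random perturbation with a density therefore yields convergence to an exactly optimal policy for \emph{every} reward.
\end{remark}

The proof occupies the rest of this section. Until its last step, $E$ can be any Euclidean space of dimension $n\ge1$.

\subsection{Geometry of the critical values}

For $\xi\in\mathbb S(E)$ we measure the degeneracy of a network in the direction $\xi$ by
\begin{equation}\label{eq:Lambda}
\Lambda(\theta,\xi)\coloneqq\frac1m\sum_j|w_j|\,|\nabla g_\xi(w_j)|\le\|\theta\|\,\langle\xi,K(\theta)\xi\rangle^{1/2}.
\end{equation}
Let $\mathcal C\subseteq E\times\mathbb S(E)$ be the set of limits of sequences $(F(\theta_k),\xi_k)$ with $\Lambda(\theta_k,\xi_k)\to0$. The networks $\theta_k$ may have arbitrary widths and unbounded weights. We call the projection $W$ of $\mathcal C$ to $E$ the set of \emph{critical values}. Both sets are closed.

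If $Y\subseteq E\setminus W$ is compact, then $\Lambda$ is bounded below by a positive constant on the networks with logits in $Y$. By~\eqref{eq:Lambda},
\begin{equation}\label{eq:away}
F(\theta)\in Y\quad\Longrightarrow\quad\theta\text{ is regular and }\|J(\theta)^+\|\le C_Y\|\theta\|.
\end{equation}

\begin{lemma}[Critical directions are normal]\label{lem:normal}
The set $W$ is semialgebraic and $\dim W\le n-1$. There is a closed semialgebraic set $Z\subseteq W$ with $\dim Z\le n-2$ such that $W\setminus Z$ is a $C^1$ hypersurface, and $\xi\perp T_yW$ whenever $(y,\xi)\in\mathcal C$ and $y\notin Z$.
\end{lemma}
\begin{proof}
The map $w\mapsto(\Phi(w),|w||\nabla g_\xi(w)|)\in E\times\RR$ is homogeneous of degree $L$. By Carath\'eodory's theorem for cones, the pairs $(F(\theta),\Lambda(\theta,\xi))$ are exactly the sums of $n+1$ of its values. Hence $\mathcal C$ and $W$ are semialgebraic.

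We claim that every semialgebraic $C^1$ curve $(y(u),\xi(u))$ in $\mathcal C$, defined on an open interval $I$, satisfies $\langle\xi(u),y'(u)\rangle=0$ for some $u$. Choose semialgebraic maps $v_1,\dots,v_{n+1}$ and $\tilde\xi$ of $(u,\eps)\in I\times(0,1)$ such that, with $\tilde y=\sum_i\Phi(v_i)$,
\[
|\tilde y-y(u)|+|\tilde\xi-\xi(u)|+\sum_i|v_i||\nabla g_{\tilde\xi}(v_i)|\le\eps.
\]
We use Puiseux's theorem with parameters (\cite{Paw}, applied to a function or to its reciprocal). It states that, after shrinking $I$ and for small $\eps$, a semialgebraic function $f(u,\eps)$ either vanishes identically or equals $\eps^{k/N}A(u,\eps^{1/N})$, where $k\in\mathbb Z$, $N\in\mathbb N$, and $A$ is analytic and nowhere zero near $\overline I\times\{0\}$.

Applied to the coordinates of the $v_i$, this gives $|\partial_uv_i|\le C|v_i|$. The coordinates of $\tilde y$ are bounded, so they are analytic in $(u,\eps^{1/N})$, and $\partial_u\tilde y\to y'(u)$ as $\eps\to0$. The claim now follows from
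\[
|\langle\tilde\xi,\partial_u\tilde y\rangle|\le\sum_i|\nabla g_{\tilde\xi}(v_i)|\,|\partial_uv_i|\le C\eps .
\]

If $W$ had interior points, there would be a semialgebraic $C^1$ selection $\xi(y)$ with $(y,\xi(y))\in\mathcal C$ on an open set. A short segment through $y$ in the direction $\xi(y)$ would contradict the claim. Thus $\dim W\le n-1$.

Let $W'$ be the set of points near which $W$ is a $C^1$ hypersurface, so that $\dim(W\setminus W')\le n-2$. Let $B$ be the set of $y\in W'$ for which some $\xi$ with $(y,\xi)\in\mathcal C$ is not normal to $W$. If $\dim B=n-1$, such a $\xi$ has a semialgebraic $C^1$ selection on an open piece of $W'$. A short semialgebraic curve in this piece whose tangent is not orthogonal to $\xi$ again contradicts the claim. We can therefore take for $Z$ the closure of $B\cup(W\setminus W')$.
\end{proof}

\subsection{Dynamics of small units}

After a change of time, the lift~\eqref{eq:lift} becomes
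\begin{equation}\label{eq:control}
w_j'(\tau)=\nabla g_{\nu(\tau)}(w_j(\tau)),\qquad j=1,\dots,m,
\end{equation}
for a continuous function $\nu$ with values in $\mathbb S(E)$, which we call a \emph{control}. The next two lemmas hold simultaneously for all controls, so the control may depend on the initialization.

\begin{lemma}[Small units preserve the rank]\label{lem:rank}
For every $T>0$ there is $c_T>0$ such that, for typical initializations, every solution of~\eqref{eq:control} satisfies $K(\theta(\tau))\succeq c_TI$ for all $\tau\le T$ at which it is defined.
\end{lemma}
\begin{proof}
By expressivity there are unit vectors $u_1,\dots,u_n$ such that the $\Phi(u_i)$ form a basis of $E$. Choose $\eps<1/4$ such that $\sum_ig_\xi(v_i)^2\ge c|\xi|^2$ whenever $|v_i-u_i|\le2\eps$ for all $i$. In the ball of radius $2\varrho$ around the origin, the speed in~\eqref{eq:control} is at most $C\varrho^{L-1}$. Since $L>2$, we can fix $\varrho$ so small that $CT\varrho^{L-1}<\eps\varrho$ and that the balls $B(\varrho u_i,\eps\varrho)$ have positive $\kappa$-measure.

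A typical initialization places a fixed positive fraction of the units in each of these balls. These units stay in $B(\varrho u_i,2\eps\varrho)$ until time $T$. The assertion follows from $|\nabla g_\xi(w)|\ge L|g_\xi(w)|/|w|$.
\end{proof}

The constant $c_T$ deteriorates as $T$ grows, so we have to bound the time that the lift spends in the parametrization~\eqref{eq:control}. The following estimate is the key to this bound.

\begin{lemma}[Escape of small units]\label{lem:escape}
For every $\nu_0\in\mathbb S(E)$ there are $\delta,T_0>0$ such that for all $T\ge T_0$ and $M>0$ the following holds for typical initializations. Every solution of~\eqref{eq:control} on $[0,T]$ satisfies
\[
\int_0^T|\nu-\nu_0|\,d\tau\le\delta T\quad\Longrightarrow\quad\int_0^T\|\theta'\|^2\,d\tau>M.
\]
\end{lemma}
\begin{proof}
Write $g=g_{\nu_0}$ and $f=|\nu-\nu_0|$, and let $h$ be the restriction of $g$ to the unit sphere. Set
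\[
h^*=\max h>0,\qquad\beta=\frac1{L-2},\qquad z^*=L(L-2)h^*.
\]
In Steps 1--3 all constants depend only on $\Phi$ and $\nu_0$, and we decrease $\delta$ finitely many times in terms of these constants.

\emph{Step 1: Similarity variables.}
Consider the times $\tau_*\in(0,T]$ for which the mean of $f$ over some interval $[\tau,\tau_*]$ exceeds $4\delta$. By the one-sided maximal inequality~\cite{Riesz}, they form a set of measure at most $(4\delta)^{-1}\int_0^Tf\le T/4$. Fix $\tau_*\in[T/2,T]$ outside this set. For a solution of $w'=\nabla g_\nu(w)$, substitute
\[
\tau=\tau_*(1-e^{-\ell}),\qquad v=(\tau_*-\tau)^\beta w .
\]
Homogeneity gives
\begin{equation}\label{eq:similar}
\partial_\ell v=\nabla g_\nu(v)-\beta v,\qquad
|w'|^2\,d\tau=\tau_*^{-1-2\beta}e^{(1+2\beta)\ell}|\nabla g_\nu(v)|^2\,d\ell .
\end{equation}
Since $d\ell=d\tau/(\tau_*-\tau)$, the integral of $f$ over an $\ell$-interval of length one is at most $4e\delta$. Hence, in the variable $\ell$,
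\begin{equation}\label{eq:f}
\int_\ell^{\ell'}f\le11\,\delta\,(1+\ell'-\ell)\qquad\text{for }0\le\ell\le\ell'.
\end{equation}

For $\nu=\nu_0$, the first equation in~\eqref{eq:similar} is the gradient flow of $U(v)=g(v)-\frac\beta2|v|^2$. Consider the compact set
\[
\Sigma=\{v:|v|^{2-L}=z^*,\ h(v/|v|)=h^*\}.
\]
At $v\in\Sigma$ we have $\nabla g(v)=\beta v$. Thus $v$ is a critical point of $U$ that maximizes $U$ on its sphere, so $\nabla^2U(v)$ is negative semidefinite on $v^\perp$. Euler's identity gives $\nabla^2U(v)v=(L-2)\beta v=v$. It follows that $\nabla^2U\preceq I$ on $\Sigma$. Fix $d,c_0>0$ such that
\begin{equation}\label{eq:nbhd}
\nabla^2U\preceq(1+\beta/2)I\quad\text{and}\quad|\nabla g|\ge2c_0\qquad\text{within distance $2d$ of $\Sigma$}.
\end{equation}

\emph{Step 2: Solutions that stay near $\Sigma$.}
In the coordinates $z=|v|^{2-L}$ and $\omega=v/|v|$, the equation for $v$ reads
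\begin{equation}\label{eq:polar}
\partial_\ell z=z-L(L-2)g_\nu(\omega),\qquad\partial_\ell\omega=z^{-1}\nabla_{\mathbb S}\,g_\nu(\omega),
\end{equation}
where $\nabla_{\mathbb S}$ is the spherical gradient. The semialgebraic function $h$ has finitely many critical values. Choose $\eps>0$ so small that none lies in $[h^*-2\eps,h^*)$, and that all points with
\begin{equation}\label{eq:box}
|z-z^*|\le3L(L-2)\eps,\qquad h(\omega)\ge h^*-2\eps
\end{equation}
satisfy $z\in[z^*/2,2z^*]$ and lie within distance $d$ of $\Sigma$. Let $\Omega=\{h>h^*-\eps\}$, a nonempty open subset of the sphere. We show that for every $\ell_1\ge1$ and every $\omega(0)\in\Omega$ there is a value $z(0)$ for which~\eqref{eq:box} holds on $[0,\ell_1]$.

In the second equation of~\eqref{eq:polar}, replace $z$ by the nearest point of $[z^*/2,2z^*]$. The modified system is globally Lipschitz on $\RR\times\mathbb S(\RR^p)$. In the band $h^*-2\eps\le h\le h^*-\eps$, its solutions satisfy $\partial_\ell h(\omega)\ge c-Cf$. By~\eqref{eq:f}, a downward crossing of the band in time $\ell'$ would require $-\eps\ge c\ell'-11C\delta(1+\ell')$, which is impossible for small $\delta$. Hence $h(\omega)\ge h^*-2\eps$ at all times, for every $z(0)\in\RR$.

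The value $z(\ell_1)$ depends continuously on $z(0)$ and tends to $\pm\infty$ with it. Choose $z(0)$ such that $z(\ell_1)=z^*$. Integrating backwards gives
\[
|z(\ell)-z^*|=L(L-2)\Big|\int_\ell^{\ell_1}e^{\ell-\ell'}\big(g_\nu(\omega)-h^*\big)\,d\ell'\Big|\le L(L-2)(2\eps+C\delta).
\]
For small $\delta$ this is~\eqref{eq:box}. In particular, the modification is inactive, and we have found a solution of~\eqref{eq:polar}.

\emph{Step 3: Nearby solutions have large energy.}
Let $v$ be a solution from Step 2 and let $\tilde v$ be another solution of~\eqref{eq:similar}. As long as $|\tilde v-v|\le d$, the bound~\eqref{eq:nbhd} gives
\[
\partial_\ell|\tilde v-v|\le(1+\beta/2+Cf)\,|\tilde v-v|.
\]
By~\eqref{eq:f} and for small $\delta$, the distance grows at most by the factor $2e^{(1+\beta)\ell}$. So if $|\tilde v(0)-v(0)|\le\frac d4e^{-(1+\beta)\ell_1}$, then $\tilde v$ stays within distance $2d$ of $\Sigma$ on $[0,\ell_1]$. In this case
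\[
\int_{\ell_1-1}^{\ell_1}|\nabla g_\nu(\tilde v)|\,d\ell\ge2c_0-C\delta\ge c_0.
\]
By~\eqref{eq:similar} and the Cauchy--Schwarz inequality, the corresponding unit $\tilde w$ has energy
\begin{equation}\label{eq:energy}
\int|\tilde w'|^2\,d\tau\ge c\,T^{-1-2\beta}e^{(1+2\beta)\ell_1}
\end{equation}
before time $\tau_*$.

\emph{Step 4: Counting units.}
From now on, constants may depend on $T$ and $\kappa$, but not on $\ell_1$, $m$ or the control. For each $\omega\in\Omega$, Step 2 provides an initial point $w_\omega=\tau_*^{-\beta}v(0)$ on the ray through $\omega$. It lies in the annulus
\[
A=\{w:(2z^*T)^{-\beta}\le|w|\le(z^*T/4)^{-\beta}\}.
\]
By Step 3, every unit that starts within distance $\varrho\coloneqq\frac d4T^{-\beta}e^{-(1+\beta)\ell_1}$ of some $w_\omega$ satisfies~\eqref{eq:energy}. Choose $T_0$ so large that, for $T\ge T_0$, the annulus lies in the interior of the neighborhood from Setting~\ref{set:net}.

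Partition $\RR^p$ into a grid of cubes of diameter $\varrho$. For large $\ell_1$, each of the finitely many cubes that meet $A$ has $\kappa$-measure at least $c\varrho^p$. For a typical initialization, each of them contains a fraction at least $c\varrho^p/2$ of the units. This requirement does not involve the control.

The part of a cube inside $A$ projects radially to a set of diameter at most $C\varrho$. Since the points $w_\omega$ project onto $\Omega$, they occupy at least $c\varrho^{1-p}$ cubes. Hence a fraction at least $c\varrho$ of the units satisfies~\eqref{eq:energy}, and
\[
\int_0^T\|\theta'\|^2\,d\tau\ge c\,e^{-(1+\beta)\ell_1}e^{(1+2\beta)\ell_1}=c\,e^{\beta\ell_1}.
\]
It remains to fix $\ell_1$ so large that the right-hand side exceeds $M$.
\end{proof}

\subsection{Lifting trajectories through the critical values}

\begin{proposition}[Transversal curves can be lifted]\label{prop:lift}
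Let $\bar y\colon[0,t_1]\to E$ be a $C^1$ curve with nonvanishing derivative. Assume that on $(0,t_1]$ it avoids $Z$ and is transversal to $W\setminus Z$. Then there are $\eps,c,C>0$, independent of the width, such that the following holds for typical initializations. Every curve $y$ with $y(0)=F(\theta_0)$ and $\|y-\bar y\|_{C^1}\le\eps$ has a lift on $[0,t_1]$, and along this lift $K\succeq cI$ and $\|\theta\|\le C$.
\end{proposition}
\begin{proof}
We will choose $\eps<\min(1,\min|\dot{\bar y}|)$. For typical initializations, $\|\theta_0\|$ is bounded by a constant, and $\theta_0$ is regular by Lemma~\ref{lem:rank}. On the maximal interval of the lift, set $\tau(t)=\int_0^t|\xi|$ and $\nu=\xi/|\xi|$. In the time $\tau$ the lift solves~\eqref{eq:control}, and
\[
\|\theta'\|^2=\langle\nu,K\nu\rangle=\langle\nu,y'\rangle,\qquad(\|\theta\|^2)'=2L\langle\nu,y\rangle .
\]
In particular, $\langle\nu,\dot y\rangle>0$. The curve $y$ is bounded and has bounded length, so there is a constant $M$, independent of $\eps$ and $m$, with
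\begin{equation}\label{eq:budget}
\int\|\theta'\|^2\,d\tau\le M,\qquad\|\theta\|^2\le M(1+\tau).
\end{equation}
Together with~\eqref{eq:Lambda} this gives
\begin{equation}\label{eq:log}
\int_{\tau\ge1}\Lambda(\theta,\nu)^2\,\frac{d\tau}\tau\le2M^2 .
\end{equation}
While $\tau\le1$, Lemma~\ref{lem:rank} bounds $|\xi|$ by a constant. Hence there is $t_0\in(0,t_1]$, also independent of $\eps$ and $m$, such that $\tau\ge1$ implies $t\ge t_0$.

\emph{The control near a crossing.}
By transversality, $\bar y$ meets $W$ at finitely many times $t^{(1)}<\dots<t^{(N)}$ in $[t_0,t_1]$, where $N=0$ is allowed. Let $\nu_i$ be the unit normal of $W$ at $\bar y(t^{(i)})$ with $\langle\nu_i,\dot{\bar y}(t^{(i)})\rangle>0$. Choose $\delta<1/2$ so small that the $t^{(i)}$ are more than $2\delta$ apart, and that Lemma~\ref{lem:escape} applies to every $\nu_i$ with tolerance $5\delta$ and all $T\ge1/\delta$. For sufficiently small $\eps$, every time $\tau\ge1$ with $\Lambda(\theta,\nu)\le\eps$ satisfies
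\begin{equation}\label{eq:index}
|t-t^{(i)}|\le\delta\quad\text{and}\quad|\nu-\nu_i|\le\delta\qquad\text{for some }i.
\end{equation}
Indeed, a sequence of counterexamples with $\eps\to0$ and arbitrary widths would have an accumulation point $(t,\nu)$ with $t\ge t_0$, $(\bar y(t),\nu)\in\mathcal C$ and $\langle\nu,\dot{\bar y}(t)\rangle\ge0$. By Lemma~\ref{lem:normal}, this point is one of the $(t^{(i)},\nu_i)$, a contradiction. Fix such an $\eps$.

\emph{A bound on $\tau$.}
Call a time \emph{exceptional} if $\Lambda(\theta,\nu)>\eps$, and consider the windows $[\delta T,T]$ with $T=\delta^{-k}$, $k\ge1$. A window whose exceptional times have measure at least $\delta T$ contributes at least $\eps^2\delta$ to~\eqref{eq:log}. There are thus at most $2M^2/(\eps^2\delta)$ such windows. Since $t$ increases with $\tau$, at most $N$ windows contain non-exceptional times with two different indices in~\eqref{eq:index}.

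Fix an integer $k_1>2M^2/(\eps^2\delta)+N$ and suppose that $\tau$ reaches $T_1\coloneqq\delta^{-k_1}$. Then one of the first $k_1$ windows is of neither kind. It contains non-exceptional times because $\delta<1/2$, and they all have the same index $i$. Splitting $[0,T]$ into $[0,\delta T]$, the exceptional times of the window and its remaining times, we obtain
\[
\int_0^T|\nu-\nu_i|\,d\tau\le2\delta T+2\delta T+\delta T=5\delta T .
\]
For typical initializations, Lemma~\ref{lem:escape} applies to all of the finitely many pairs $(i,T)$ that can occur here, and it contradicts~\eqref{eq:budget}.

Hence $\tau<T_1$ throughout. Lemma~\ref{lem:rank} and~\eqref{eq:budget} give $K\succeq c_{T_1}I$ and $\|\theta\|^2\le M(1+T_1)$. The lift stays in a compact set of regular parameters, so it exists on all of $[0,t_1]$.
\end{proof}

The width required in Proposition~\ref{prop:lift} depends on $t_1$. One width nevertheless suffices for all times, because a generic trajectory eventually stays away from $W$.

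\begin{theorem}[Generic rays can be lifted for all times]\label{thm:rays}
Let $\Psi\colon\RR^n\to E$ be a definable $C^1$ diffeomorphism. For almost every $v\in\RR^n$ there is $\eps>0$ such that, for typical initializations and all $v'$ with $|v'-v|\le\eps$, the curve
\[
y(t)=\Psi\big(\Psi^{-1}(F(\theta_0))+tv'\big)
\]
has a lift on $[0,\infty)$.
\end{theorem}
\begin{proof}
After a translation we may assume that $\Psi(0)=\int\Phi\,d\kappa$. The sets $\widetilde W=\Psi^{-1}(W)$ and $\widetilde Z=\Psi^{-1}(Z)$ are definable, of dimensions at most $n-1$ and $n-2$. We exclude $v=0$ and three null sets of directions $v/|v|$.
\begin{enumerate}
\item The radial projection of $\widetilde Z\setminus\{0\}$ to the unit sphere has dimension at most $n-2$.
\item The critical values of the radial projection of the hypersurface $\widetilde W\setminus(\widetilde Z\cup\{0\})$ form a null set by Sard's theorem.
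\item The limits of $\zeta/|\zeta|$ as $\zeta\in\widetilde W$ tends to infinity form a closed set of dimension at most $n-2$. Indeed, they lie in the frontier of the image of $\widetilde W$ under $\zeta\mapsto\zeta/\sqrt{1+|\zeta|^2}$.
\end{enumerate}
By the third exclusion there is $t_1$ such that $\zeta+tv'\notin\widetilde W$ for all $t\ge t_1$ and all $(\zeta,v')$ near $(0,v)$. By the first two, Proposition~\ref{prop:lift} applies to $\bar y(t)=\Psi(tv)$ on $[0,t_1]$. For typical initializations, $F(\theta_0)$ is as close to $\Psi(0)$ as we wish. So for small $\eps$ the curve $y$ has a lift on $[0,t_1]$ and avoids $W$ on $[t_1,\infty)$.

On any interval $[t_1,t_2]$, the bound~\eqref{eq:away} gives $\|\dot\theta\|\le C\|\theta\|$. By Gr\"onwall's inequality, the lift stays in a compact subset of $F^{-1}(y([t_1,t_2]))$. This set consists of regular parameters, so the lift extends to $t_2$.
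\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Identify $T\mathcal L$ with $\RR^n$ and apply Theorem~\ref{thm:rays} to $\Psi=\zeta^{-1}$ from Lemma~\ref{lem:lines}. The affine map
\[
r\mapsto v=\Pi r-\lambda\,\zeta\Big(\int\Phi\,d\kappa\Big)
\]
is surjective, so almost every $r$ yields an admissible $v$. For typical initializations, $v'=\Pi r-\lambda\zeta(F(\theta_0))$ is within distance $\eps$ of $v$. Let $\hat\theta$ be the lift of the corresponding curve. By~\eqref{eq:line},
\[
\theta(t)=\hat\theta\Big(\frac{1-e^{-\lambda t}}\lambda\Big)
\]
is the lift of the tabular trajectory, and hence the unique solution of~\eqref{eq:flow}.

For $\lambda>0$, it converges at the stated rate to $\theta_\infty=\hat\theta(1/\lambda)$. At this point $\Pi r=\lambda\zeta$, which is the optimality condition for the concave function $R_\lambda$ on $\mathcal N$. For $\lambda=0$, the maximizer in $\mathcal N$ is unique for almost every $r$. Under this condition, the convergence and the rates in the first assertion hold for the tabular flow by~\cite[Lemma 18, Theorems 25 and 26]{MM}.
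\end{proof}

The MDP entered only through Lemma~\ref{lem:lines}. We therefore also obtain a result for regression. For our class of networks, it removes the assumption in~\cite{Arbel} that the initial network is almost optimal.

\begin{corollary}[Global convergence of the Gauss--Newton flow]\label{cor:GN}
Consider Setting~\ref{set:net}, where now $E=\RR^n$ is the space of predictions on $n$ data points. For almost every label vector $y^*$ and typical initializations, the flow $\dot\theta=J(\theta)^+(y^*-F(\theta))$ exists for all times, $\theta(t)$ converges, and
\[
F(\theta(t))-y^*=e^{-t}\big(F(\theta_0)-y^*\big).
\]
\end{corollary}
\begin{proof}
Repeat the preceding proof with $\Psi=\operatorname{id}$, $\lambda=1$ and $y^*$ in place of $\Pi r$.
\end{proof}

\section{Feature learning and convergence in discrete time}

We first consider Kakade's NPG without regularization. Let $Q^*$ be the optimal action values and let $q^*$ be their orthogonal projection onto $E$. For each of the finitely many deterministic policies $\pi$, the map $r\mapsto Q^\pi$ is a linear bijection. Hence, for almost every $r$, we have $q^*\notin W$, and $Q^*(s,\cdot)$ has a unique maximizer $a_s$ in every state. The optimal policy $\pi^*$ is then unique, and
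\[
\Gamma\coloneqq\min_{s,\,a\neq a_s}\big(Q^*(s,a_s)-Q^*(s,a)\big)>0.
\]
Fix $\eps<\Gamma/4$ such that the closed ball $Y$ of radius $\eps$ around $q^*$ avoids $W$. If $y/t\in Y$, then $\pi_y$ is exponentially close in $t$ to $\pi^*$. As $Q^\pi$ is Lipschitz in $\pi$, we obtain
\begin{equation}\label{eq:cone}
y/t\in Y\quad\Longrightarrow\quad|X(y)-q^*|\le Ce^{-ct}.
\end{equation}

\begin{theorem}[Limits of the rescaled weights]\label{thm:bias}
Consider Setting~\ref{set:net} with $\phi=\phi_C$ and $\lambda=0$. For almost every reward and typical initializations, $F(\theta(t))=tq^*+O(1)$, and $\vartheta(t)=t^{-1/L}\theta(t)$ is bounded for $t\ge1$. Every accumulation point of $\vartheta(t)$ as $t\to\infty$ is regular and is a stationary point of the problem
\[
\text{minimize }\|\vartheta\|^2\quad\text{subject to }F(\vartheta)=q^*.
\]
In particular, all eigenvalues of the tangent kernel $K(\theta(t))$ grow like $t^{2-2/L}$.
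\end{theorem}

This is a counterpart of the margin theorem of Lyu and Li~\cite{LL} for gradient descent. The natural gradient reproduces all optimal action gaps exactly, whereas a margin problem imposes only inequalities.

\begin{proof}
Let $y=F(\theta)$. By Theorem~\ref{thm:main} the policies converge to $\pi^*$, so $\dot y=X(y)\to q^*$ and $y/t\to q^*$. Now~\eqref{eq:cone} gives $y=tq^*+O(1)$ and $\dot y-y/t=O(1/t)$.

Let $J=J(\vartheta)$ and let $P=I-J^+J$ be the orthogonal projection onto its kernel. Homogeneity and the identity $J\vartheta=LF(\vartheta)=Ly/t$ give
\[
t\dot\vartheta=J^+\dot y-\frac\vartheta L=-\frac1LP\vartheta+J^+\Big(\dot y-\frac yt\Big).
\]
For large $t$ we have $F(\vartheta)\in Y$, and~\eqref{eq:away} yields
\[
t\,\partial_t\|\vartheta\|^2\le-\frac2L\|P\vartheta\|^2+\frac Ct\|\vartheta\|^2 .
\]
Thus $\vartheta$ is bounded and $\int^\infty\|P\vartheta\|^2\,dt/t<\infty$. The curve $\vartheta$ eventually stays in a compact set of regular parameters, so $P\vartheta$ is Lipschitz as a function of $\log t$. It follows that $P\vartheta\to0$. Every accumulation point therefore lies in the range of $J^*$, which is the Lagrange condition. The last assertion follows from $K(\theta)=t^{2-2/L}K(\vartheta)$.
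\end{proof}

\begin{theorem}[Global linear convergence in discrete time]\label{thm:discrete}
Consider Setting~\ref{set:net} and the iteration~\eqref{eq:iteration} for $R_\lambda$. For almost every reward and typical initializations, the following holds for all sufficiently small $\Delta t>0$, where the threshold may depend on $m$ and $\theta_0$.
\begin{enumerate}
\item If $\phi=\phi_C$ and $\lambda=0$, then $R^*-R(\theta_k)=\exp\big(-\Gamma k\Delta t+O(\log k)\big)$ as $k\to\infty$.
\item If $\lambda>0$, then for each of the geometries, $\theta_k$ converges to a global maximizer of $R_\lambda$ at the rate $O((1-\lambda\Delta t/2)^k)$. Switching to the step size $1/\lambda$ after sufficiently many steps gives quadratic convergence.
\end{enumerate}
\end{theorem}

The exponent $\Gamma$ is the same as for tabular policies~\cite{Khod,MC}.

\begin{proof}
The flow stays in the open set on which its vector field is $C^1$. Hence, as $\Delta t\to0$, the iterates converge to the flow uniformly on bounded time intervals.

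\emph{First assertion.}
Let $B=\sup_{t\ge1}\|\vartheta(t)\|$ and consider the compact set of regular parameters
\[
\mathcal D=\{\vartheta:\|\vartheta\|\le B+2,\ F(\vartheta)\in Y\}.
\]
Write $t_k=k\Delta t$, $\vartheta_k=t_k^{-1/L}\theta_k$, $X_k=X(F(\theta_k))$ and $d_k=F(\theta_k)-t_kq^*$. Let $t_*\ge3$ be large and set $k_0=\lceil t_*/\Delta t\rceil$. The constants below do not depend on $t_*$, $k$ or $\Delta t\le1$. If $\Delta t$ is small in terms of $t_*$, Theorem~\ref{thm:bias} gives $\|\vartheta_{k_0}\|\le B+1$ and $|d_{k_0}|\le C$. In particular, $\vartheta_{k_0}\in\mathcal D$.

Suppose that $\vartheta_i\in\mathcal D$ for $k_0\le i\le k$. For these $i$, homogeneity gives
\begin{equation}\label{eq:step}
\theta_{i+1}=t_i^{1/L}\Big(\vartheta_i+\frac1iJ(\vartheta_i)^+X_i\Big).
\end{equation}
By Taylor's theorem, $F(\theta_{i+1})=F(\theta_i)+\Delta t\,X_i+O(\Delta t/i)$. With~\eqref{eq:cone} we get $|d_{i+1}-d_i|\le C\Delta t/t_i$, and therefore
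\begin{equation}\label{eq:dk}
|d_i|\le C\log t_i\qquad\text{for }k_0\le i\le k+1.
\end{equation}
It follows that $X_i=F(\vartheta_i)+O(t_i^{-1}\log t_i)$ for $k_0\le i\le k$. Euler's identity gives $\|J(\vartheta_i)^+F(\vartheta_i)\|\le\|\vartheta_i\|/L$. Hence~\eqref{eq:step} implies
\[
\|\vartheta_{i+1}\|\le\Big(1+\frac1i\Big)^{-1/L}\Big(1+\frac1{Li}\Big)\|\vartheta_i\|+C\,\frac{\log t_i}{i\,t_i}\le\|\vartheta_i\|+C\Delta t\,\frac{\log t_i}{t_i^2}.
\]
The increments sum to at most $Ct_*^{-1}\log t_*$, and by~\eqref{eq:dk} the same bound holds for $|F(\vartheta_{k+1})-q^*|$. For large $t_*$ we conclude that $\vartheta_{k+1}\in\mathcal D$. By induction, \eqref{eq:dk} holds for all $i\ge k_0$.

The policy at step $k$ thus selects $a$ in state $s$ with probability
\[
\exp\big(-t_k(Q^*(s,a_s)-Q^*(s,a))+O(\log t_k)\big).
\]
The assertion follows from the identity $R^*-R(\pi)=\sum_{s,a}\rho^\pi(s)\pi(a|s)(Q^*(s,a_s)-Q^*(s,a))$, since $\rho^\pi$ is bounded away from zero.

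\emph{Second assertion.}
Let $e_k=\zeta(F(\theta_k))-\Pi r/\lambda$ and $\Delta t\le1/\lambda$. Near the regular point $\theta_\infty$, Lemma~\ref{lem:lines} and Taylor's theorem give
\[
\|\theta_{k+1}-\theta_k\|\le C\Delta t\,|e_k|,\qquad e_{k+1}=(1-\lambda\Delta t)e_k+O(\Delta t^2|e_k|^2).
\]
In a neighborhood that does not depend on $\Delta t$, we therefore have $|e_{k+1}|\le(1-\lambda\Delta t/2)|e_k|$. While the iterates stay there, they move by at most $2C|e_k|/\lambda$ in total after step $k$. So they never leave this neighborhood once they have entered a sufficiently small one, and for small $\Delta t$ they do enter it by following the flow. For $\Delta t=1/\lambda$ the linear term vanishes, which gives quadratic convergence as in~\cite[Section 6]{MM}.
\end{proof}

\section{Discussion}

We have shown that the convergence theory of NPG methods in state-action space carries over, without an error term, to a class of neural policies whose weights move arbitrarily far from their initial values. These parametrizations are not regular, and no convergence or non-degeneracy of the trajectory is assumed. The Hessian geometry ensures that trajectories meet the critical values in general position, and units with small initial weights carry the flow across.

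The result has several limitations. The required width and the step size threshold come from compactness arguments and are not explicit, and the width depends on the MDP and its reward. Lemma~\ref{lem:escape} uses both $L>2$ and the continuity of the second derivatives, so ReLU, squared ReLU and sigmoidal neurons are not covered. Deep networks are covered as averages of branches, but not as a single fully connected network. Quantitative bounds on the width, infinite state spaces and estimated gradients remain to be studied.

\end{document}
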